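\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Semilinear Cauchy problems with local conditions]
{A short existence proof for semilinear Cauchy problems and related Isaacs equations with local conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{35K58, 35A09, 49L12, 91A23}
\keywords{Semilinear parabolic equation, classical solution, Isaacs equation, unbounded coefficients, Tonelli's method}

\begin{abstract}
We give a short proof of Zawisza's theorem on the existence of bounded classical solutions to nondegenerate semilinear Cauchy problems. The equation is written in linear form, and its coefficients are evaluated with a small time shift. In this way only linear problems have to be solved, and neither a fixed point theorem nor stochastic calculus is needed. Our hypotheses are weaker than the original ones. The diffusion matrix and the Hamiltonian are locally H\"older continuous, and the terminal value is bounded and continuous. The Hamiltonian has at most linear growth in the gradient, locally in the other variables, and obeys a global one-sided bound at zero gradient. Existence for Isaacs equations with bounded uncontrolled diffusion, linearly growing lower order coefficients and exponentially growing data follows by a substitution.
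\end{abstract}

\maketitle

\section{Introduction}

This note deals with the existence of a classical solution, that is, a solution in $\cC^{2,1}(\R^N\times[0,T))\cap\cC(\R^N\times[0,T])$, to the problem
\begin{equation}\label{cauchy}
\begin{cases}
u_t+\tfrac12\Tr(a(x,t)D_x^2u)+H(D_xu,u,x,t)=0, & (x,t)\in\R^N\times[0,T),\\
u(x,T)=\beta(x), & x\in\R^N.
\end{cases}
\end{equation}
Here $D_xu$ and $D_x^2u$ are the spatial gradient and Hessian. We abbreviate
\[
\cL u:=u_t+\tfrac12\Tr(a(x,t)D_x^2u).
\]

The guiding example comes from stochastic games and robust control, where
\begin{equation}\label{ham}
H(p,u,x,t)=\max_{\delta\in D}\min_{\eta\in\Gamma}
\bigl(i(x,t,\delta,\eta)\cdot p+h(x,t,\delta,\eta)u+f(x,t,\delta,\eta)\bigr).
\end{equation}
This Hamiltonian need not be smooth or convex, and its coefficients are often unbounded. The main result of Zawisza \cite[Theorem 2.3]{Z} is designed for this situation. For bounded $\beta$, it yields a bounded classical solution under local Lipschitz conditions and a global one-sided condition on $H(0,u,x,t)$. It puts no restriction on the growth in $x$ of the diffusion or of the drift. Our aim is to prove it by a simpler argument.

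The proof in \cite{Z} first treats globally Lipschitz Hamiltonians by a contraction built on Gaussian bounds for the fundamental solution. It then truncates $a$, $\beta$ and $H$, the last in three variables. The truncated solutions are bounded through the Feynman--Kac formula for a diffusion with measurable drift. Interior $L^q$ and Schauder estimates provide a limit, and a Girsanov transform gives the terminal condition.

Other methods are available for problems of this kind. The classical analytic one solves nonlinear problems in bounded cylinders and then lets the cylinders grow. It relies on the Schauder or Leray--Schauder theorem and on gradient estimates up to the boundary; see Ladyzhenskaya et al.\ \cite[Chapter V]{LSU} and Friedman \cite[Chapter 7]{F1}. For unbounded coefficients, Addona et al.\ \cite{AAL} use a contraction argument. Fleming and Rishel \cite[Appendix E]{FR} and Rubio \cite{R} approximate by linear equations, but they treat control Hamiltonians and not the max--min case. Rubio already admits continuous data and local ellipticity.

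We write $H=b\cdot p+cu+g$ and compute $b,c,g$ from the values of $(D_xu,u)$ at time $t+1/n$. The problem runs backward from $T$, so these values are already known, and each approximation is obtained from finitely many linear problems. The maximum principle bounds the approximations, and one passage to the limit removes both the shift and the localization. Thus the nonlinear existence theorem on which \cite{Z} and the classical method are built is not needed at all. We also need no gradient estimates at the boundary and no compactness of second derivatives. The only tools are three textbook facts on linear equations, stated as L1--L3 below. The method gives no rate of convergence. The global gradient bound in the auxiliary result \cite[Theorem 2.2]{Z} is neither used nor reproved.

The individual devices are not new. Shifting the time variable is Tonelli's method \cite{To}. Topolski \cite{Top} adapted it to construct viscosity solutions of parabolic differential-functional equations. Caffarelli, Kohn and Nirenberg \cite[Appendix]{CKN} retard the drift in the Navier--Stokes system to obtain linear problems which keep the a priori bound, and we follow the same principle. Our linear form of $H$ is a regularized version of the difference quotients in \cite[(2.13)]{Z}, and the estimate L3 is used in that paper too. The barriers and the exponential weight are standard. What we contribute is their combination into a direct proof.

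Section 2 contains the existence theorem for \eqref{cauchy}. In Section 3 we derive from it both results of \cite{Z} on Isaacs equations.

\section{General results}

A function is called \emph{locally H\"older} if it is H\"older continuous on each compact subset of its domain, with an exponent that may depend on the subset.

\begin{as}\label{as1}
\text{ }
\begin{itemize}
\item[{\bf A1)}] The matrix $a$ is locally H\"older on $\R^N\times[0,T]$, and is symmetric and positive definite at every point.
\item[{\bf A2)}] The function $H$ is locally H\"older on $\R^{2N+1}\times[0,T]$. There are positive constants $K$ and $K_m$, $m\ge1$, such that
\begin{align}
&|H(0,0,x,t)|\le K, \label{h1}\\
&u\,\bigl[H(0,u,x,t)-H(0,0,x,t)\bigr]\le Ku^2, \label{h2}\\
&|H(p,u,x,t)|\le K_m(1+|p|)\quad\text{if } |u|,|x|\le m. \label{h3}
\end{align}
\item[{\bf A3)}] The function $\beta$ is bounded and continuous.
\end{itemize}
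\end{as}

These conditions follow from the hypotheses of \cite[Theorem 2.3]{Z}. There $a$ is locally Lipschitz with $a\ge\mu I$, $\mu>0$ (only its symmetric part enters the equation), and $\beta$ is bounded and locally Lipschitz. The function $H$ is locally H\"older and satisfies \eqref{h1} and
\[
H(0,u,x,t)-H(0,\bar u,x,t)\le K(u-\bar u)\quad\text{for } u>\bar u.
\]
Setting one of $u,\bar u$ equal to zero gives \eqref{h2}. It is also assumed there that, for $|u|\le m$ and $|x|\le n$,
\[
|H(0,u,x,t)|\le K_{m,n},\qquad |H(p,u,x,t)-H(\bar p,u,x,t)|\le K_{m,n}|p-\bar p|,
\]
which gives \eqref{h3}. We do not need the remaining hypothesis, a Lipschitz condition in $u$.

By a \emph{cylinder} we mean a set $Q=B\times[s,S)$, where $B$ is an open ball and $0\le s<S\le T$. Its parabolic boundary is $\partial'Q:=\overline Q\setminus Q$, and we put $\cX(Q):=\cC^{2,1}(Q)\cap\cC(\overline Q)$. By A1, the operator $\cL$ is uniformly parabolic with H\"older coefficients on $\overline Q$, so the following linear results apply.

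\begin{itemize}
\item[{\bf L1)}] \emph{Weak maximum principle} \cite[Chapter 2]{F1}. Let $b,c$ be bounded and continuous in $Q$. If $w\in\cX(Q)$ satisfies $\cL w+b\cdot D_xw+cw\le0$ in $Q$ and $w\ge0$ on $\partial'Q$, then $w\ge0$ in $Q$.

\item[{\bf L2)}] \emph{Solvability} (\cite[Chapter 3, Theorem 9]{F1} or \cite[Chapter 6, Theorem 3.6]{F2}). Let $b,c,g$ be H\"older continuous on $\overline Q$. Then the equation $\cL w+b\cdot D_xw+cw+g=0$ has a unique solution $w\in\cX(Q)$ with any prescribed continuous values on $\partial'Q$.

\item[{\bf L3)}] \emph{Interior estimate.} Let $w\in\cC^{2,1}(Q)$ solve $\cL w+b\cdot D_xw+g=0$, where $b,g$ are continuous and $|w|,|b|,|g|\le\Lambda$ in $Q$. Then, for every compact $E\subset Q$, the norms of $w$ and $D_xw$ in $\cC^{1/4}(E)$ are bounded by a constant depending only on $a,Q,E,\Lambda$.
\end{itemize}

Statement L3 is the interior $W^{2,1}_q$ estimate \cite[Theorem 7.22]{L} with $q>2(N+2)$, followed by the embedding \cite[Chapter II, Lemma 3.3]{LSU}; see also \cite[Appendix E, (E8), (E9)]{FR}. The set $E$ may meet the face $t=s$, which is the top of the cylinder after time reversal. Applied on smaller cylinders with $b=0$ and $g=-\cL w$, L3 also shows that $w$ and $D_xw$ are locally H\"older in $Q$ for every $w\in\cC^{2,1}(Q)$.

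We first put the Hamiltonian in linear form.

\begin{lem}\label{form}
Under {\rm A2} there are locally H\"older functions $b,c,g$ of $(p,u,x,t)\in\R^{2N+1}\times[0,T]$ such that
\[
H=b\cdot p+cu+g,\qquad c\le K,\qquad |g|\le K+2,
\]
and $b,c$ are bounded on each set $\{|u|,|x|\le m\}$, uniformly in $p$ and $t$.
\end{lem}

\begin{proof}
Let
\[
G:=H(p,u,x,t)-H(0,u,x,t),\qquad G_0:=H(0,u,x,t)-H(0,0,x,t).
\]
On the set $\{|u|,|x|\le m\}$ we have $|G|\le K_m(2+|p|)$ and $|G_0|\le2K_m$. By uniform continuity we also have there $|G|\le1$ for small $|p|$, and $|G_0|\le1$ for small $|u|$. Hence
\begin{equation}\label{kappa}
|G|\le1+\kappa|p|^2,\qquad |G_0|\le1+\kappa u^2
\end{equation}
on this set, if the constant $\kappa$ is large enough. Therefore \eqref{kappa} holds everywhere when $\kappa\ge1$ is a piecewise linear function of $|u|+|x|$ which grows fast enough. With this $\kappa$, define
\begin{gather*}
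b:=\frac{\kappa G\,p}{1+\kappa|p|^2},\qquad c:=\frac{\kappa G_0\,u}{1+\kappa u^2},\\
g:=H(0,0,x,t)+\frac{G}{1+\kappa|p|^2}+\frac{G_0}{1+\kappa u^2}.
\end{gather*}
These functions are locally H\"older, and $b\cdot p+cu+g=H$. Condition \eqref{h2} gives $c\le K$, while \eqref{h1} and \eqref{kappa} give $|g|\le K+2$. Finally, on $\{|u|,|x|\le m\}$ the function $\kappa$ is bounded and $|b|,|c|\le2\kappa K_m$.
\end{proof}

For integers $n>2/T$ let $B_n:=\{|x|<n\}$ and $Q_n:=B_n\times[0,T)$. Choose a Lipschitz function $\chi_n\colon\R^N\times[0,T]\to[0,1]$ which equals $1$ on $B_{n-1}\times[0,T-2/n]$ and has compact support in $B_n\times[0,T-1/n)$. For $v\in\cX(Q_n)$ define the shifted coefficients
\[
(b^v,c^v,g^v)(x,t):=\chi_n(x,t)\,(b,c,g)\bigl(D_xv(x,t+\tfrac1n),\,v(x,t+\tfrac1n),\,x,\,t\bigr),
\]
understood to be zero outside the support of $\chi_n$.

\begin{prop}\label{steps}
Under Assumption \ref{as1}, for every $n>2/T$ there is $u_n\in\cX(Q_n)$ such that
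\begin{equation}\label{approx}
\cL u_n+b_n\cdot D_xu_n+c_nu_n+g_n=0\ \text{ in }Q_n,\qquad u_n=\beta\ \text{ on }\partial'Q_n,
\end{equation}
where $(b_n,c_n,g_n):=(b^{u_n},c^{u_n},g^{u_n})$.
\end{prop}

\begin{proof}
The shifted coefficients involve $v$ and $D_xv$ only on a compact subset of $Q_n$, so they are H\"older continuous on $\overline Q_n$. By L2, the problem
\[
\cL w+b^v\cdot D_xw+c^vw+g^v=0\ \text{ in }Q_n,\qquad w=\beta\ \text{ on }\partial'Q_n
\]
has a unique solution $w=:\Phi v\in\cX(Q_n)$. Suppose that $v=\bar v$ for $t\ge s$, where $s\le T$. Then their shifted coefficients agree for $t\ge s-1/n$, and by L1 so do $\Phi v$ and $\Phi\bar v$.

Put $v_0:=\Phi0$ and $v_{j+1}:=\Phi v_j$. Since $v_1=v_0$ at $t=T$, induction gives $v_{j+1}=v_j$ for $t\ge T-j/n$. We take $u_n:=v_j$ with $j\ge nT$.
\end{proof}

\begin{thm}\label{main}
If Assumption \ref{as1} holds, then problem \eqref{cauchy} has a bounded solution $u\in\cC^{2,1}(\R^N\times[0,T))\cap\cC(\R^N\times[0,T])$.
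\end{thm}

\begin{proof}
\emph{Step 1: compactness.} Let
\[
\varphi(t):=(1+\sup|\beta|)\,e^{(K+2)(T-t)}-1\ \ge\ \sup|\beta|.
\]
Since $c_n\le K$ and $|g_n|\le K+2$, equation \eqref{approx} gives
\[
(\cL+b_n\cdot D_x+c_n)(\varphi\pm u_n)=\varphi'+c_n\varphi\mp g_n\le\varphi'+(K+2)(\varphi+1)=0 .
\]
By L1, $|u_n|\le\varphi\le M:=\varphi(0)$. Lemma \ref{form} now shows that for each ball $B$ there is a constant $\Lambda_B$ such that, for all large $n$,
\begin{equation}\label{local}
|b_n|+|c_nu_n+g_n|\le\Lambda_B\quad\text{in } B\times[0,T).
\end{equation}
We may thus apply L3, with free term $c_nu_n+g_n$. By the Arzel\`a--Ascoli theorem and a diagonal argument, along a subsequence $u_n\to u$ and $D_xu_n\to D_xu$ uniformly on compact subsets of $\R^N\times[0,T)$. The functions $u$ and $D_xu$ are locally H\"older, and $|u|\le M$.

\emph{Step 2: the equation.} Fix a cylinder $Q=B\times[0,S)$ with $S<T$. On $\overline Q$ we have $\chi_n=1$ for large $n$, and $(D_xu_n,u_n)(x,t+1/n)$ converges uniformly to $(D_xu,u)(x,t)$. Because $b,c,g$ are continuous and $b\cdot p+cu+g=H$, it follows that
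\[
F_n:=b_n\cdot D_xu_n+c_nu_n+g_n\ \longrightarrow\ F:=H(D_xu,u,x,t)
\]
uniformly on $\overline Q$. The function $F$ is H\"older continuous on $\overline Q$. So L2 provides $w\in\cX(Q)$ with $\cL w+F=0$ in $Q$ and $w=u$ on $\partial'Q$. As $\cL(u_n-w)=F-F_n$, L1 yields
\[
|u_n-w|\le\sup_{\overline Q}|u_n-u|+(S-t)\sup_{\overline Q}|F_n-F|\ \longrightarrow\ 0\quad\text{in } Q.
\]
Hence $u=w$ in $Q$. Since $Q$ was arbitrary, $u\in\cC^{2,1}(\R^N\times[0,T))$ and $u$ satisfies the equation in \eqref{cauchy}.

\emph{Step 3: the terminal condition.} Fix $y\in\R^N$ and $\varepsilon>0$. By A3 there is $A\ge2M$ such that $|\beta(x)-\beta(y)|\le\varepsilon+A|x-y|^2$ for all $x$. On the cylinder $Q=\{|x-y|<1\}\times[0,T)$ consider
\[
\psi(x,t):=\varepsilon+A|x-y|^2+\lambda(T-t),\qquad\lambda>0.
\]
For large $n$ we have $|u_n-\beta(y)|\le\psi$ on $\partial'Q$. In $Q$,
\begin{multline*}
(\cL+b_n\cdot D_x)\bigl(\psi\pm(u_n-\beta(y))\bigr)\\
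=-\lambda+A\Tr a+2A\,b_n\cdot(x-y)\mp(c_nu_n+g_n).
\end{multline*}
By \eqref{local}, this is nonpositive for some $\lambda$ independent of $n$. Then L1 gives $|u_n-\beta(y)|\le\psi$ in $Q$, and the same bound holds for $u$. Consequently,
\[
\limsup_{(x,t)\to(y,T)}|u(x,t)-\beta(y)|\le\varepsilon .
\]
As $y$ and $\varepsilon$ were arbitrary, setting $u(\cdot,T):=\beta$ makes $u$ continuous on $\R^N\times[0,T]$.
\end{proof}

\section{Isaacs equation}

We turn to the Hamiltonian \eqref{ham}, with nonempty compact sets $D\subset\R^k$ and $\Gamma\subset\R^l$. The problem reads
\begin{equation}\label{isaacs}
\begin{cases}
\displaystyle\cL u+\max_{\delta\in D}\min_{\eta\in\Gamma}\bigl(i\cdot D_xu+hu+f\bigr)=0 & \text{in }\R^N\times[0,T),\\
u(\cdot,T)=\beta & \text{in }\R^N.
\end{cases}
\end{equation}

\begin{as}\label{as2}
\text{ }
\begin{itemize}
\item[{\bf B1)}] The matrix $a$ satisfies A1.
\item[{\bf B2)}] The functions $i,h,f$ are continuous on $\R^N\times[0,T]\times D\times\Gamma$, and locally H\"older in $(x,t)$ uniformly in $(\delta,\eta)$.
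\item[{\bf B3)}] The function $\beta$ is continuous.
\end{itemize}
\end{as}

The first result contains \cite[Corollary 3.1]{Z}.

\begin{cor}\label{bounded}
Let Assumption \ref{as2} hold. If $f$ and $\beta$ are bounded and $h$ is bounded above, then \eqref{isaacs} has a bounded classical solution.
\end{cor}

\begin{proof}
We check A2 for \eqref{ham}. The operation $\max\min$ is monotone and is $1$-Lipschitz in the supremum norm. Hence B2 implies that $H$ is locally H\"older and satisfies \eqref{h3}. Choose $K>0$ with $|f|\le K$ and $h\le K$, so that \eqref{h1} holds. We have $hu+f\le Ku+f$ for $u\ge0$, and the reverse inequality for $u\le0$. Taking $\max\min$ gives \eqref{h2}, and Theorem \ref{main} applies.
\end{proof}

Unbounded data are treated in \cite[Theorem 3.3]{Z} by a further approximation and by exponential moment estimates for diffusions. A change of the unknown function suffices. The next statement covers both alternative sets of growth conditions in that theorem.

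\begin{thm}\label{growth}
Let Assumption \ref{as2} hold and let $a$ be bounded. Suppose that, for some $A>0$,
\[
|f|+|\beta|\le Ae^{A|x|},\qquad |i|\le A(1+|x|),\qquad h\le A(1+|x|).
\]
Then \eqref{isaacs} has a classical solution such that $|u(x,t)|\le Ce^{C|x|}$ for some $C>0$.
\end{thm}

\begin{proof}
Put
\[
\theta(t):=(A+1)e^{2A(T-t)}-1,\qquad \phi(x,t):=\theta(t)\sqrt{1+|x|^2}.
\]
Then $\phi\ge A|x|$, $|D_x\phi|\le\theta$, and $D_x^2\phi$ is bounded. The positive factor $e^\phi$ commutes with $\max\min$. Hence $u=e^\phi w$ solves \eqref{isaacs} if and only if $w$ solves \eqref{isaacs} with the data
\begin{gather*}
\tilde\imath:=i+aD_x\phi,\qquad \tilde f:=e^{-\phi}f,\qquad \tilde\beta:=e^{-\phi(\cdot,T)}\beta,\\
\tilde h:=(h+i\cdot D_x\phi+\phi_t)+\tfrac12\Tr(aD_x^2\phi)+\tfrac12\,aD_x\phi\cdot D_x\phi .
\end{gather*}
These data satisfy Assumption \ref{as2}, and $\tilde f,\tilde\beta$ are bounded. The last two terms of $\tilde h$ are bounded, and
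\[
h+i\cdot D_x\phi\le A(1+\theta)(1+|x|)\le2A(1+\theta)\sqrt{1+|x|^2}=-\phi_t .
\]
Thus $\tilde h$ is bounded above. Corollary \ref{bounded} gives a bounded classical solution $w$, and $u=e^\phi w$ has the required properties.
\end{proof}

\end{document}
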